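\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\m}{\bm m}
\newcommand{\bw}{\bm w}
\newcommand{\bu}{\bm u}
\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}
\newcommand{\bff}{\bm f}
\newcommand{\bphi}{\bm\phi}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\eb}{\bar{\bm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M_N^\omega}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{An Order-Sharp Time-Step Condition for Local Convergence of the
Midpoint Picard Iteration in Periodic Landau--Lifshitz--Gilbert Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
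\maketitle

\begin{abstract}
In this paper, the time-step condition for local convergence of the midpoint
Picard iteration of Qi, Ye, and Guan is determined up to constants. The
setting is Fourier collocation of the Landau--Lifshitz--Gilbert equation on a
periodic square or cube, with exact linear solves, time step $k$, mesh size
$h$, and diffusion length $\ell\asymp\sqrt k$, where $h\le\ell\le1$. For
magnetizations with a concave modulus of continuity $\omega$, the governing
quantity is $\Xi=(\ell/h)\,\omega(h)\,\omega(\ell)$. There are three results.
(1) If $\Xi$ is small and the lower-order term is small in the maximum norm,
the Picard map contracts by a factor $O(\Xi^{1/2})$ near a locally averaged
magnetization. For Lipschitz data, the original predictor is covered and the
admissible step is independent of the mesh. (2) If $\Xi$ is large, the field
is pure exchange, and the number of nodes per direction is a multiple of four,
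then a superposition of two spin waves with modulus $\omega$ has a midpoint
solution that is an unstable fixed point. (3) Under the assumptions of (2),
there is an exact first time step after which the iteration, started from its
own predictor, oscillates forever. For $C^\gamma$ data with $\gamma<1$, the
threshold is therefore $k\asymp h^{2(1-\gamma)/(1+\gamma)}$, and a modulus
admits a mesh-uniform step if and only if it is Lipschitz.
\end{abstract}

\section{Introduction}\label{sec1}
Midpoint discretizations of the Landau--Lifshitz--Gilbert (LLG) equation keep
the magnetization on the unit sphere at every node and satisfy an exact energy
law \cite{BP}. They also require a nonlinear solve in each step. For the finite
element scheme of Bartels and Prohl, the standard fixed-point solvers lag the
exchange field, and their contraction proofs assume that $k/h^2$ is small
\cite{BP,PRS,DPPR}. The analysis of Newton's method in \cite{DPPR} likewise
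couples $k$ to $h$. A recent error analysis that includes an inexact solver is
given in \cite{So}. Tangent-plane schemes avoid the nonlinear solve by freezing
the constraint \cite{AJ,Al}, but they need a projection to restore the nodal
length.

Qi, Ye, and Guan \cite{QYG} combined the two approaches on a periodic Fourier
grid. Their Picard iteration freezes the tangent plane and keeps exchange
implicit, so each iterate is a saddle-point solve to which their FFT--HSS
preconditioner applies. The first iterate corresponds to the linearly implicit
midpoint step of Akrivis et al.\ \cite{ABRW}. Proposition~2 of \cite{QYG} gives
local convergence in terms of a Lipschitz constant obtained by compactness, and
its authors point out that this constant may depend on the grid. Since the
stiff term is no longer lagged, one may hope to remove that dependence. For
which magnetizations is this possible, and what is the largest admissible step
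when it is not?

We answer both questions, up to constants, for every class defined by a
concave modulus of continuity $\omega$. Let $\ell\asymp\sqrt k$ be the
diffusion length of one step, and assume $h\le\ell\le1$. Parabolic scaling
suggests that small oscillation $\omega(\ell)$ should suffice. An inverse
estimate suggests the stronger requirement that the scaled grid slope
$(\ell/h)\omega(h)$ be small. The correct quantity is their product,
\begin{equation}\label{eq:Xi}
 \Xi=\frac{\ell}{h}\,\omega(h)\,\omega(\ell).
\end{equation}
It enters through the constraint. For a frozen unit direction $\be$, the normal
component of the next iterate is $\be\cdot\m=1-\frac12|\be-\m|^2$, whose slope
is an oscillation times a slope.

For small $\Xi$ and a small lower-order term, we prove contraction in an
explicit neighborhood of a local average of the magnetization. The proof
measures the direction of an iterate in a Lipschitz norm and its length only in
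the maximum norm. It needs no maximum principle for the spectral Laplacian. For
Lipschitz data, the condition becomes smallness of $k\|\nabla\m\|_\infty^2$.
The same quantity appears in the mesh-independent bounds of Kraus et al.\
\cite{KPPRS} for the linear tangent-plane solver.

For large $\Xi$, we construct exchange-only counterexamples on grids with a
multiple of four nodes per direction. Each consists of one long and one short
spin wave. On an invariant subspace, the Picard iteration approaches an
explicit cubic recurrence in one complex variable. This yields midpoint
solutions at which the Picard map has arbitrarily large spectral radius. It
also yields an attracting circle of two-cycles that captures the predictor of
\cite{QYG}. Thus, for every non-Lipschitz modulus and every fixed step, the
iteration fails for some data on all sufficiently fine grids of this type.

Section~\ref{sec2} sets up the iteration and the grid estimates.
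Section~\ref{sec3} proves the sufficient condition, Section~\ref{sec4}
constructs the counterexamples, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
We first write the Picard step in scaled variables and define the data classes.
We then collect maximum-norm estimates for the spectral Laplacian. Throughout
Sections~\ref{sec2} and~\ref{sec3}, $C$ depends only on the dimension $d$ and
the damping constant $\alpha>0$.

\subsection{Model problem and midpoint Picard iteration}
On $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, $d\in\{2,3\}$, consider
\[
 \alpha\partial_t\m+\m\times\partial_t\m
 =(I-\m\m^T)\bigl(\widehat C_{\rm exc}\Delta\m
 +(1+\alpha^2)\bm h_{\rm low}(\m)\bigr),\qquad|\m|=1 .
\]
The grid has $N$ nodes per direction and spacing $h=2\pi/N$. The operator
$-\Delta_N$ multiplies $e^{\ii\xi\cdot x}$, $|\xi_j|\le N/2$, by $|\xi|^2$. Set
\[
 \ell=(k\widehat C_{\rm exc}/2)^{1/2},\qquad \eps=h/\ell,\qquad
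 L=-\ell^2\Delta_N,\qquad \bg=\tfrac k2(1+\alpha^2)\bm h_{\rm low}.
\]
We assume throughout that $h\le\ell\le1$ and that linear systems are solved
exactly. All products are nodal.

Let $\m=\m^n$ be a unit field, and let $\bw$ vanish at no node. The Picard map
$\bu=G_{\m}(\bw)$ of \cite[Section~3.3]{QYG} is defined, with a scalar
multiplier $s$, by
\begin{equation}\label{eq:picard}
 (\alpha+\bw\times)(\bu-\m)+L\bu+s\bw=\bg(\bw),\qquad\bw\cdot(\bu-\m)=0 .
\end{equation}
This is their frozen saddle system, multiplied by $k/2$, for the velocity
$2(\bu-\m)/k$. It is uniquely solvable because $\alpha+L$ is positive definite
and $\bw\times$ is skew. A fixed point $\bw_*$ is a midpoint solution, and
$\m^{n+1}=2\bw_*-\m^n$ is again a unit field. The iteration
$\bw^{p+1}=G_{\m^n}(\bw^p)$ is started in \cite{QYG} from the predictor
\begin{equation}\label{eq:predictor}
 \bw^0=\tfrac32\m^n-\tfrac12\m^{n-1},\qquad\m^{-1}=\m^0 .
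\end{equation}

\subsection{Grid norms and moduli of continuity}
For $z\in\mathbb Z^d$, let $T^zf(x)=f(x+hz)$, and let $T_j$ be the shift by one
node in direction $j$. Define $D_j=(T_j-1)/\eps$, $D_j^*=(T_j^{-1}-1)/\eps$, and
\[
 \|f\|_0=\max_x|f(x)|,\qquad|f|_1=\max_j\|D_jf\|_0,\qquad
 \|f\|_1=\|f\|_0+|f|_1 .
\]
Then $|fg|_1\le|f|_1\|g\|_0+\|f\|_0|g|_1$, so $\|\cdot\|_1$ is
submultiplicative.

A \emph{modulus} is a concave nondecreasing function
$\omega:[0,\infty)\to[0,2]$ that is positive on $(0,\infty)$. In particular,
$\omega(t)/t$ is nonincreasing. Let $\cM$ consist of the unit grid fields with
$|\m(x)-\m(y)|\le\omega(|x-y|_\infty)$, where the distance is periodic. Put
\[
 \kappa=\omega(\ell),\qquad\Lambda=\omega(h)/\eps,\qquad
 \Xi=\kappa\Lambda,\qquad\eta=\Xi^{1/2}.
\]
Every $\m\in\cM$ has $|\m|_1\le\Lambda$, and
$\eps\Lambda\le\kappa\le\Lambda$. Hence $\kappa^2\le\Xi$ and
$\eps\kappa\Lambda^3\le\Xi^2$, which gives
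\begin{equation}\label{eq:small}
 \kappa\le\eta,\qquad\kappa\Lambda\le\eta,\qquad
 (\eps\kappa)^{1/3}\Lambda\le\eta\qquad\text{if }\Xi\le1 .
\end{equation}

Let $\bar\m$ be the average of $T^z\m$ over
$|z|_\infty\le\lfloor1/\eps\rfloor$. Then $\|\bar\m-\m\|_0\le\kappa$. With
$t=(2\lfloor1/\eps\rfloor+1)h\ge\ell$, telescoping gives
$|\bar\m|_1\le\ell\omega(t)/t\le\kappa$. Write $\cN(y)=y/|y|$ and, if $\bar\m$
vanishes nowhere, $\eb=\cN(\bar\m)$. Since $\cN$ is $2$-Lipschitz on
$|y|\ge\frac12$,
\begin{equation}\label{eq:average}
 \|\eb-\m\|_0\le2\kappa,\qquad|\eb|_1\le2\kappa\qquad\text{if }\kappa\le\tfrac12 .
\end{equation}
For nowhere vanishing fields, define
\[
 \dist(\bw,\bw')=\|\cN(\bw)-\cN(\bw')\|_1+\bigl\||\bw|-|\bw'|\bigr\|_0,\qquad
 \cD_K(\m)=\{\bw:\dist(\bw,\eb)\le K\kappa\}.
\]

If $\be$ is a unit field with $|\be|_1\le1$, $\beta$ is scalar, and
$\|\beta\|_1,\|\bff\|_1\le\frac14$, then
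\begin{equation}\label{eq:normalize}
 \|\cN((1+\beta)\be+\bff)-\be\|_1\le C\|\bff\|_1 .
\end{equation}
Indeed, $\tilde\bff=\bff/(1+\beta)$ satisfies
$\|\tilde\bff\|_1\le\frac43\|\bff\|_1$. The difference in \eqref{eq:normalize}
equals $\int_0^1\cN'(\be+t\tilde\bff)\tilde\bff\,\mathrm dt$, and $\cN'$ is
bounded and Lipschitz on $|y|\ge\frac23$.

\subsection{Estimates for the periodic spectral Laplacian}
A Fourier multiplier with symbol
$\sigma(\theta)=\sum_z\widehat\sigma(z)e^{\ii z\cdot\theta}$, where
$\theta=h\xi\in[-\pi,\pi]^d$, acts as $\sum_z\widehat\sigma(z)T^z$. We compare
$L$ with the difference operator $L_0=\sum_jD_j^*D_j$. Let $R=(1+L_0)^{-1}$,
and let $Q$ have the symbol $|\theta|^2/\sum_j4\sin^2(\theta_j/2)$, with value
one at the origin. Then $L=L_0Q$. The next lemma uses the classical
Carlson--Beurling argument \cite{BTW}. Each variable is differentiated at most
once, because the periodic extension of $|\theta|^2$ has a kink.

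\begin{lemma}[Kernel bounds]\label{lem:kernel}
The symbols of $R$, $D_jR$, $D_j^*R$, $(\alpha+\ii+L)^{-1}$, and $Q^{\pm1}$
satisfy $\sum_z|\widehat\sigma(z)|\le C$. The moment
$\sum_z|z|^{1/3}|\widehat\sigma(z)|$ is at most $C$ for $Q$ and at most
$C\eps^{-1/3}$ for $D_iD_j^*R$.
\end{lemma}

\begin{proof}
The coefficients of $R$ sum to one, and they are nonnegative by the Neumann
series about the diagonal of $1+L_0$. Each symbol listed below is continuous on
the cube, agrees on opposite faces, vanishes at the origin, and is smooth
elsewhere. The function $\sum_j4\sin^2(\theta_j/2)$ is comparable to
$|\theta|^2$ and differs from it by a smooth function vanishing to fourth
order. The quotient rule therefore gives
$|\partial^\nu\sigma(\theta)|\le C\Upsilon(|\theta|)|\theta|^{-|\nu|}$ for
$\nu\in\{0,1\}^d$, with
\[
 \Upsilon(t)=\begin{cases}
 \eps t/(\eps^2+t^2)&\text{for }D_jR,\ D_j^*R,\
 (\alpha+\ii+L)^{-1}-(\alpha+\ii)^{-1}R,\\
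 t^2&\text{for }Q^{\pm1}-1,\\
 t^2/(\eps^2+t^2)&\text{for }D_iD_j^*R .
 \end{cases}
\]
Use a smooth radial partition of unity to write $\sigma=\sum_t\sigma_t$, where
$t\le8$ is dyadic and $\sigma_t$ is supported in $t/2\le|\theta|\le2t$. Each
$\sigma_t$ and its tangential derivatives agree on opposite faces. Thus one
integration by parts in each variable produces no boundary terms, and
Parseval's identity gives
\[
 \sum_z|\widehat\sigma_t(z)|^2\prod_j(1+t^2z_j^2)
 \le C\sum_{\nu}t^{2|\nu|}\|\partial^\nu\sigma_t\|_{L^2}^2
 \le C\Upsilon(t)^2t^d .
\]
Since $\sum_z\prod_j(1+t^2z_j^2)^{-2/3}\le Ct^{-d}$, Cauchy--Schwarz yields
$\sum_z(1+t|z|)^{1/3}|\widehat\sigma_t(z)|\le C\Upsilon(t)$. The two sums in
the lemma are therefore bounded by $C\sum_t\Upsilon(t)$ and
$C\sum_tt^{-1/3}\Upsilon(t)$, which have the stated sizes.
\end{proof}

Set $\|f\|_{-1}=\|Rf\|_1$ and $[L,F]f=L(Ff)-FLf$. The following estimates apply
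componentwise to vectors and matrices.

\begin{lemma}[Product and commutator estimates]\label{lem:calculus}
For all grid functions $F$ and $f$,
\begin{gather}
 \|f\|_{-1}\le C\|f\|_0,\quad
 \|L_0f\|_{-1}+\|Lf\|_{-1}\le C|f|_1,\quad
 \|(\alpha+\ii+L)^{-1}f\|_1\le C\|f\|_{-1},\label{eq:basic}\\
 \|Ff\|_{-1}\le C\|F\|_1\|f\|_{-1},\label{eq:product}\\
 \|[L,F]f\|_{-1}\le
 C\bigl(|F|_1+\|F\|_0^{2/3}(\eps|F|_1)^{1/3}\bigr)\|f\|_1 .\label{eq:comm}
\end{gather}
\end{lemma}

\begin{proof}
Multipliers commute with $D_j$. Hence \eqref{eq:basic} follows from
Lemma~\ref{lem:kernel} and the identities $L=L_0Q$,
$RL_0=\sum_j(D_j^*R)D_j=1-R$, and
\[
 (1+L_0)(\alpha+\ii+L)^{-1}
 =Q^{-1}+\bigl(1-(\alpha+\ii)Q^{-1}\bigr)(\alpha+\ii+L)^{-1}.
\]
The commutator of a multiplier with $F$ is
$\sum_z\widehat\sigma(z)(T^zF-F)T^z$, and
\begin{equation}\label{eq:shift}
 \|T^zF-F\|_0\le C\min\{\|F\|_0,\eps|z||F|_1\}
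 \le C\|F\|_0^{2/3}(\eps|z||F|_1)^{1/3}.
\end{equation}

For \eqref{eq:product}, let $\varphi=Rf$. The discrete product rule gives
$Ff=f_0+\sum_jD_j^*(FD_j\varphi)$ with $\|f_0\|_0\le C\|F\|_1\|\varphi\|_1$.
By Lemma~\ref{lem:kernel}, it remains only to bound
\[
 D_iR\sum_jD_j^*(FD_j\varphi)
 =F(1-R)D_i\varphi+\sum_j[D_iD_j^*R,F]D_j\varphi
\]
in the maximum norm. The moment bound and \eqref{eq:shift} bound it by
$C\|F\|_1|\varphi|_1$.

For \eqref{eq:comm}, write $[L,F]=L_0[Q,F]+[L_0,F]Q$. The first term is
controlled by \eqref{eq:basic}, \eqref{eq:shift}, and
\[
 |[Q,F]f|_1\le\sum_z|\widehat\sigma(z)|
 \bigl(2|F|_1\|f\|_0+\|T^zF-F\|_0|f|_1\bigr),
\]
where $\sigma$ is the symbol of $Q$. For the second term, apply
\eqref{eq:basic} and \eqref{eq:product}, with $\varphi=Qf$, to
$[L_0,F]\varphi=(L_0F)\varphi-\sum_j(D_jF\,D_j\varphi+D_j^*F\,D_j^*\varphi)$.
\end{proof}

\section{Convergence analysis}\label{sec3}
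The analysis starts with one frozen saddle system whose direction field varies
slowly. The resulting estimate is then applied to the tangential part of a
Picard iterate and to that of a difference of iterates. The normal parts are
given explicitly by the constraint.

\subsection{The frozen saddle system}
\begin{lemma}[Uniform tangential estimate]\label{lem:tangent}
There is $c_0=c_0(d,\alpha)>0$ with the following property. Let $\bw=\rho\be$,
where $|\be|=1$, $|\be|_1\le c_0$, and $\|\rho-1\|_0\le c_0$. If
$\be\cdot\bphi=0$ and $(\alpha+L+\bw\times)\bphi-\bff$ is parallel to $\be$ at
every node, then $\|\bphi\|_1\le C\|\bff\|_{-1}$.
\end{lemma}

\begin{proof}
Let $J=\be\times$. Project the equation onto the tangent plane and use
$\be^TL\bphi=-[L,\be^T]\bphi$. This gives
\[
 (\alpha+L+J)\bphi=\bff_1:=(I-\be\be^T)\bff-\be\,[L,\be^T]\bphi+(1-\rho)J\bphi .
\]
Applying $J$ and using $J^2\bphi=-\bphi$, we obtain
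$(\alpha+L)J\bphi-\bphi=J\bff_1+[L,J]\bphi$. Therefore
\[
 (\alpha+\ii+L)(\bphi-\ii J\bphi)=\bff_1-\ii J\bff_1-\ii[L,J]\bphi .
\]
For $c_0\le1$, Lemma~\ref{lem:calculus} yields
$\|\bphi\|_1\le\|\bphi-\ii J\bphi\|_1\le C\|\bff\|_{-1}+Cc_0^{1/3}\|\bphi\|_1$.
The last term is absorbed when $c_0$ is small.
\end{proof}

\subsection{Contraction of the Picard map}
We assume that the lower-order term satisfies
\begin{equation}\label{eq:lower}
 \|\bg(\bw)\|_0\le\kappa,\qquad
 \|\bg(\bw)-\bg(\bw')\|_0\le\kappa\|\bw-\bw'\|_0
 \qquad\text{for }\|\bw\|_0,\|\bw'\|_0\le2 .
\end{equation}
For uniaxial anisotropy and a bounded applied field, $\bg$ and its Lipschitz
constant are $O(\ell^2)$, whereas $\kappa\ge\omega(1)\ell$. In that case,
\eqref{eq:lower} holds for small $k$, independently of $h$.

\begin{theorem}[Sufficient time-step condition]\label{thm:upper}
There is $K_0=K_0(d,\alpha)\ge1$ such that, for each $K\ge K_0$, the following
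holds with positive constants $c_K,C_K$ depending only on $K$, $d$, and
$\alpha$. Let $\m\in\cM$, assume \eqref{eq:lower}, and let $\Xi\le c_K$. Then
$G_{\m}$ maps $\cD_K(\m)$ into $\cD_{K_0}(\m)$, and
\[
 \dist\bigl(G_{\m}(\bw),G_{\m}(\bw')\bigr)
 \le C_K\Xi^{1/2}\dist(\bw,\bw')\le\tfrac12\dist(\bw,\bw'),
 \qquad\bw,\bw'\in\cD_K(\m).
\]
Consequently, $\cD_K(\m)$ contains exactly one midpoint solution $\bw_*$. It
satisfies $\|\bw_*-\m\|_0\le C\kappa$, and the iteration converges to it from
every point of $\cD_K(\m)$, in particular from $\eb$.
\end{theorem}

\begin{proof}
Constants $C$ do not depend on $K$. We decrease $c_K$ whenever a quantity
$C_K\eta$ has to be small. Let $\bw=\rho\be\in\cD_K(\m)$ and
$\bu=G_{\m}(\bw)$. By \eqref{eq:average}, $|\be|_1\le(K+2)\kappa$, so
Lemma~\ref{lem:tangent} applies. Moreover, \eqref{eq:comm} and
\eqref{eq:small} give
\begin{equation}\label{eq:gain}
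 \|[L,\be]f\|_{-1}\le C_K\,\eta\,\Lambda^{-1}\|f\|_1
 \qquad\text{for every scalar }f .
\end{equation}

\emph{Invariance.} By the constraint, $\bu=\eb+\beta\be+\bphi$, where
$\be\cdot\bphi=0$ and
\[
 \beta=\be\cdot(\m-\eb)=\tfrac12|\be-\eb|^2-\tfrac12|\be-\m|^2 .
\]
Since $\|\be-\m\|_0\le C_K\kappa$ and $\|\be-\m\|_1\le C_K\Lambda$, we have
$\|\beta\|_0\le C_K\kappa^2$ and $\|\beta\|_1\le C_K\kappa\Lambda$. The fields
$(\alpha+\bw\times)(\beta\be)$ and $\be L\beta$ are parallel to $\be$. Hence
$\bphi$ satisfies the equation of Lemma~\ref{lem:tangent} with
\[
 \bff=\bg(\bw)+(\alpha+\bw\times)(\m-\eb)-L\eb-[L,\be]\beta .
\]
By \eqref{eq:average}, \eqref{eq:basic}, \eqref{eq:lower}, and
\eqref{eq:gain}, $\|\bphi\|_1\le(C+C_K\eta)\kappa\le C\kappa$. Now write
\[
 \bu=(1+\beta)\eb+\bigl(\beta(\be-\eb)+\bphi\bigr).
\]
The last bracket has $\|\cdot\|_1$-norm at most $(C+C_K\eta)\kappa$, so
\eqref{eq:normalize} gives $\|\cN(\bu)-\eb\|_1\le C\kappa$. Also,
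$\||\bu|-1\|_0\le\|\beta\|_0+\|\bphi\|_0\le C\kappa$. Thus
$\dist(\bu,\eb)\le K_0\kappa$ with $K_0$ independent of $K$. The same
decomposition gives
\begin{equation}\label{eq:output}
 \|\bu-\m\|_0\le C\kappa,\qquad|\bu|_1\le C_K\eta,\qquad
 \|\bu-\m\|_1\le C_K\Lambda .
\end{equation}

\emph{Contraction.} Let $\bw'=\rho'\be'\in\cD_K(\m)$, $\bu'=G_{\m}(\bw')$, and
$\delta=\dist(\bw,\bw')\le2K\kappa$. Then $\|\bw-\bw'\|_0\le2\delta$. The
multiplier term in the equation for $\bu'$ is $\varsigma\be'$, where
$\varsigma=\be'\cdot(\bg(\bw')-L\bu')$. By Lemma~\ref{lem:calculus} and
\eqref{eq:output}, $\|\varsigma\|_{-1}\le C_K\eta$.

The two constraints give $\bu-\bu'=\tilde\beta\be+\bpsi$, where
$\be\cdot\bpsi=0$ and
\[
 \tilde\beta=(\be-\be')\cdot(\m-\bu'),\qquad
 \|\tilde\beta\|_0\le C\kappa\delta,\qquad
 \|\tilde\beta\|_1\le C_K\Lambda\delta .
\]
Subtracting the two systems \eqref{eq:picard} shows that $\bpsi$ satisfies the
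equation of Lemma~\ref{lem:tangent} with
\[
 \bff=\bg(\bw)-\bg(\bw')-(\bw-\bw')\times(\bu'-\m)
 -\varsigma(\be-\be')-[L,\be]\tilde\beta .
\]
Therefore $\|\bpsi\|_1\le C_K\eta\delta$ by \eqref{eq:basic},
\eqref{eq:product}, and \eqref{eq:lower}--\eqref{eq:output}. It follows that
$\||\bu|-|\bu'|\|_0\le\|\bu-\bu'\|_0\le C_K\eta\delta$. For the directions,
write
\[
 \bu=(|\bu'|+\tilde\beta)\,\cN(\bu')
 +\bigl(\tilde\beta(\be-\cN(\bu'))+\bpsi\bigr).
\]
Because $\Lambda\delta\le2K\Xi$, we have
$\||\bu'|+\tilde\beta-1\|_1\le C_K\eta$. Because
$\|\be-\cN(\bu')\|_1\le2K\kappa$, the last bracket has $\|\cdot\|_1$-norm at
most $C_K\eta\delta$. Hence \eqref{eq:normalize} gives
$\|\cN(\bu)-\cN(\bu')\|_1\le C_K\eta\delta$. The Banach fixed-point theorem on
the compact set $\cD_K(\m)$ completes the proof.
\end{proof}

\begin{corollary}[Mesh-uniform convergence for Lipschitz data]\label{cor:lip}
Let $\omega(t)=\min\{At,2\}$ and assume \eqref{eq:lower}. There is
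$c=c(d,\alpha)>0$ such that, if $A\ell\le c$, the Picard iteration with the
predictor \eqref{eq:predictor} converges with factor $CA\ell$ at every time
step, as long as the computed fields $\m^0,\dots,\m^n$ belong to $\cM$.
\end{corollary}

\begin{proof}
Here $\kappa=\Lambda=\eta=A\ell$. If $n=0$, or if the preceding step produced
the solution of Theorem~\ref{thm:upper}, then
$\|\m^n-\m^{n-1}\|_1\le C\kappa$. Together with \eqref{eq:average}, this gives
$\|\bw^0-\eb\|_1\le C\kappa$. By \eqref{eq:normalize}, $\bw^0\in\cD_K(\m^n)$
for some $K=K(d,\alpha)\ge K_0$. The claim follows by induction on $n$.
\end{proof}

\begin{remark}[Nodal bounds for the linear solver]
We may take $c_K$ so small that $\frac12\le|\bw|\le\frac32$ on $\cD_K(\m)$.
Theorem~\ref{thm:upper} then supplies the uniform nodal bounds that are assumed
in the FFT--HSS iteration estimate \cite[Corollary~2]{QYG}.
\end{remark}

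\section{Two-wave counterexamples}\label{sec4}
This section shows that the condition on $\Xi$ cannot be weakened beyond a
constant factor. We reduce the Picard map to a space of fixed dimension,
compute its limit as $\Xi\to\infty$, and study the limiting dynamics.
Throughout, $\bg=0$ and $N$ is a multiple of four.

\subsection{Setup}\label{sec4.1}
Fix $\Theta>0$. We seek conclusions that hold once $\Xi$ exceeds a constant
depending only on $\Theta$, $d$, and $\alpha$. It suffices to prove them for
all large indices along an arbitrary sequence of triples $(\omega,N,\ell)$ with
$\Xi\to\infty$. Limits and the symbols $O$ and $o$ refer to this sequence. Set
\[
 q=\lceil\Xi^{1/8}/\ell\rceil,\quad a=\Xi^{-1/4}\kappa,\quad
 b=\frac{4\sqrt{2\Theta}\,q}{Na},\quad\lambda=q^2\ell^2,\quad
 B=\frac{\ell^2N^2}{16}.
\]
Then $\sqrt\lambda\asymp\Xi^{1/8}$ and $ab/\eps\asymp\sqrt\lambda$. Since
$\eps/\kappa=\omega(h)/\Xi$, we also have $b\asymp\Xi^{-5/8}\omega(h)$. Hence
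\begin{equation}\label{eq:scales}
 a,\ \frac ba,\ \frac qN,\ \frac1\lambda\to0,\qquad
 Ba^2b^2=2\Theta\lambda,\qquad
 a\sqrt\lambda=o(\kappa),\qquad b=o(\omega(h)).
\end{equation}

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. We call a field
\emph{helical} if its value at the nodes with $x_1=jh$ is
$(e^{\ii qx_1}F(j),F_3(j))$, where the \emph{profile} $(F,F_3)$ has period four
in $j$. These are exactly the fields invariant under translations in
$x_2,\dots,x_d$ and under translation by $4h$ in $x_1$ combined with rotation
by $-4qh$ about the third axis. System \eqref{eq:picard} respects these
symmetries and is uniquely solvable. Thus $G_{\m}(\bw)$ is helical whenever
$\m$ and $\bw$ are.

Let $\langle F\rangle$ be the mean over a period, let
$F^\circ=F-\langle F\rangle$, and let $\mathbb C_0^4$ be the space of
mean-zero sequences. Put $\chi(j)=\ii^j$ and define $E\chi^r=r^2\chi^r$ for
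$r=0,\pm1,-2$. On the third component of a profile, $L$ acts as $BE$. For
$q\le N/4$, it acts on the first component as the operator $L_\perp$ given by
$L_\perp\chi^r=B(r+4q/N)^2\chi^r$. Thus $L_\perp1=\lambda$, and
$L_\perp=B(E+o(1))$ on $\mathbb C_0^4$.

We call a sequence of helical unit fields $\m$ \emph{admissible} if the
profiles $(M,M_3)$ satisfy
\[
 \langle M\rangle/a\to1,\qquad M^\circ/b\to\chi,\qquad M_3=(1-|M|^2)^{1/2}.
\]
The basic example is $M=a+b\chi$, that is,
\begin{equation}\label{eq:datum}
 m_1+\ii m_2=a\,e^{\ii qx_1}+b\,e^{\ii(q+N/4)x_1},\qquad m_3>0 .
\end{equation}
At two nodes a distance $t\ge h$ apart, the values of an admissible field
differ by $O(a\min\{1,qt\}+b)$. Since
$\min\{1,qt\}\le\sqrt\lambda\min\{1,t/\ell\}$ and
$\omega(t)\ge\kappa\min\{1,t/\ell\}$, this is $o(1)\omega(t)$ by
\eqref{eq:scales}, uniformly in $t$. In particular, $\m\in\cM$ eventually.
Applying \eqref{eq:average} to the modulus $o(1)\omega$ and expanding the
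square root, we also obtain
\begin{equation}\label{eq:admissible}
 \|\eb-(0,1)\|_1=o(\kappa),\qquad M_3^\circ=-ab\,(\re\chi+o(1)).
\end{equation}

\subsection{The limiting Picard map}
A helical field with positive third component has a profile $\varrho\,(P,1)$.
Its \emph{coordinates}
$(X,Y,\varrho)\in\mathbb C\times\mathbb C_0^4\times(0,\infty)^4$ are defined by
$P=aX+a^2bY$. Set $\tau_X=\re((\bar X-1)\chi)$ and
\[
 \iota(X,X')=\bigl(X,(X'-X)\tau_{X'},1\bigr),\qquad
 \Phi(X,Y,\varrho)=\iota\bigl(2\Theta\langle Y\tau_X\rangle,X\bigr).
\]

\begin{lemma}[Limit of the Picard map]\label{lem:limit}
Let $\m$ be admissible.
\begin{enumerate}
\item[(i)] In these coordinates, $G_{\m}\to\Phi$ in $C^1$ on compact sets. The
image of any fixed compact set eventually lies in $\cD_1(\m)$.
\item[(ii)] If $\bw$ has profile $\varrho\,(P,1)$ with $\varrho\to1$,
$\langle P\rangle/a\to2$, and $P^\circ/b\to2\chi$, then the coordinates of
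$G_{\m}(\bw)$ tend to $(\frac32,0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(U,U_3)$ be the profile of $\bu$, and let $(\Gamma,\Gamma_3)$ be that of
$(\alpha+\bw\times)(\bu-\m)$. Eliminating $s$ turns \eqref{eq:picard} into
\begin{equation}\label{eq:reduced}
 U_3=M_3+\re\bigl(\bar P(M-U)\bigr),\qquad
 L_\perp U-B\,P\,EU_3=P\Gamma_3-\Gamma .
\end{equation}
To cover both cases, write
\[
 P=aX+bV,\qquad U=a\zeta+a^2b\upsilon,\qquad U_3^\circ=ab\,\tau,
\]
with $X,\zeta\in\mathbb C$ and $V,\upsilon\in\mathbb C_0^4$. The first equation
of \eqref{eq:reduced} expresses $U_3$ in terms of the unknowns
$(\zeta,\upsilon)$. By \eqref{eq:admissible} and $b=o(a)$, it gives
$\langle U_3\rangle=1+O(a^2)$ and
\begin{equation}\label{eq:tau}
 \tau=\tau_X+\re\bigl((1-\bar\zeta)V\bigr)+o(1).
\end{equation}
The right-hand side of the second equation is $O(a)$. Since
$\langle E\tau\rangle=0$, its mean and mean-zero parts are
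\begin{align*}
 \lambda a\zeta-Bab^2\langle VE\tau\rangle&=O(a),\\
 Ba^2b\bigl((E+o(1))\upsilon-XE\tau\bigr)-Bab^2(VE\tau)^\circ&=O(a).
\end{align*}
Divide them by $\lambda a$ and $Ba^2b$, respectively. The operator $E$ is
invertible on $\mathbb C_0^4$, and $1/(Bab)=ab/(2\Theta\lambda)\to0$. Hence
\begin{equation}\label{eq:system}
 \zeta=2\Theta a^{-2}\langle VE\tau\rangle+o(1),\qquad\upsilon=X\tau+o(1).
\end{equation}
Each $o(1)$ in \eqref{eq:tau} and \eqref{eq:system} is a polynomial of bounded
degree in the real components of $(X,V,\varrho,\zeta,\upsilon)$. It is affine
in $(\zeta,\upsilon)$, and its coefficients tend to zero. Finally,
\[
 \frac U{U_3}=\frac{a\zeta}{\langle U_3\rangle}
 +\frac{a^2b}{U_3}\Bigl(\upsilon-\frac{\zeta\tau}{\langle U_3\rangle}\Bigr).
\]
The coordinates of $\bu$ are therefore
\begin{equation}\label{eq:new}
 (\zeta,\ \upsilon-\zeta\tau,\ 1)+o(1),
\end{equation}
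with an error tending to zero in $C^1$ on bounded sets of the same variables.

For (i), put $V=a^2Y$ and use $E\tau_X=\tau_X$. Equations
\eqref{eq:tau}--\eqref{eq:system} become a real linear system for
$(\zeta,\upsilon)$. Its matrix tends to the identity and its right-hand side
tends to $(2\Theta\langle Y\tau_X\rangle,X\tau_X)$, both in $C^1$ on compact
sets of $(X,Y,\varrho)$. With \eqref{eq:new}, this proves $G_{\m}\to\Phi$. The
images have bounded coordinates and $U_3=1+O(a^2)$. By \eqref{eq:normalize},
they satisfy
\[
 \|\cN(\bu)-(0,1)\|_1+\||\bu|-1\|_0
 =O(a\sqrt\lambda+a^2b/\eps)=o(\kappa).
\]
Thus they lie in $\cD_1(\m)$ by \eqref{eq:admissible}.

For (ii), we have $X\to2$ and $V\to2\chi$, so \eqref{eq:tau} reads
$\tau=\re((3-2\bar\zeta)\chi)+o(1)$. Multiply the first equation of
\eqref{eq:system} by $a^2/(2\Theta)$ and use $\langle\chi^2\rangle=0$. The
system becomes
\[
 3-2\zeta=o(1),\qquad\upsilon=2\re((3-2\bar\zeta)\chi)+o(1).
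\]
Its limit is nonsingular. Hence $\zeta\to\frac32$ and $\tau,\upsilon\to0$, and
\eqref{eq:new} gives the claim.
\end{proof}

Since $\langle\tau_X\tau_{X'}\rangle=\frac12\re((1-X)(1-\bar X'))$, we have
$\Phi\circ\iota=\iota\circ\Psi$, where
$\Psi(X_p,X_{p-1})=(X_{p+1},X_p)$ is the recurrence
\begin{equation}\label{eq:recurrence}
 X_{p+1}=\Theta\,\re\bigl((1-X_p)(1-\bar X_{p-1})\bigr)\,(X_{p-1}-X_p).
\end{equation}
More precisely, $\Phi=\iota\circ\pi$ and $\Psi=\pi\circ\iota$ for
$\pi(X,Y,\varrho)=(2\Theta\langle Y\tau_X\rangle,X)$. At corresponding fixed
points, the Jacobians of $\Phi$ and $\Psi$ therefore have the same nonzero
eigenvalues, with multiplicities. The same holds for $\Phi^2$ and $\Psi^2$.

\subsection{Instability of the midpoint solution}
\begin{theorem}[Unstable fixed point]\label{thm:unstable}
Let $\bg=0$ and $4\mid N$. For each $\Theta>0$, there is $C_\Theta$, depending
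only on $\Theta$, $d$, and $\alpha$, such that the following holds when
$\Xi\ge C_\Theta$. The field \eqref{eq:datum} belongs to $\cM$ and has a
midpoint solution $\bw_*\in\cD_1(\m)$ at which $G_{\m}'$ has eigenvalues
$\mu_\pm$ with
\[
 \re\mu_-<-\Theta,\qquad|1-\mu_+|<1/\Theta .
\]
In particular, if $\Theta\ge1$, then $G_{\m}$ is not a contraction on any
neighborhood of $\bw_*$ in any norm.
\end{theorem}

\begin{proof}
The point $\iota(0,0)=(0,0,1)$ is fixed by $\Phi$. By \eqref{eq:recurrence},
the nonzero eigenvalues of $\Phi'$ there are the roots of
$\mu^2+\Theta\mu-\Theta$. One root $\mu$ lies in $(0,1)$ and satisfies
$1-\mu=\mu^2/\Theta<1/\Theta$. The other is $-\Theta-\mu<-\Theta$. Thus
$I-\Phi'$ is invertible. By Lemma~\ref{lem:limit}(i) and the implicit function
theorem, $G_{\m}$ has a fixed point in $\cD_1(\m)$ whose coordinates tend to
$(0,0,1)$, and the eigenvalues of the restricted Jacobian converge. The helical
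fields form an invariant linear subspace, so these are also eigenvalues of the
full Jacobian.
\end{proof}

\begin{remark}[Relaxation does not restore a uniform rate]
The relaxed map $\bw\mapsto\bw+t(G_{\m}(\bw)-\bw)$ has the eigenvalues
$1-t(1-\mu_\pm)$ at $\bw_*$. If its spectral radius is at most one, then
$\mu_-$ forces $|t|\le2/\Theta$. Using $\mu_+$, we conclude that the spectral
radius is at least $1-2/\Theta^2$ for every real $t$.
\end{remark}

\subsection{Persistent oscillation from the predictor}
Instability alone does not exclude convergence from a particular starting
value, possibly to another solution. The next result excludes it for the
predictor \eqref{eq:predictor}.

\begin{theorem}[Nonconvergence of the Picard iteration]\label{thm:cycle}
Let $\bg=0$ and $4\mid N$. There is $C_*=C_*(d,\alpha)$ such that, if
$\Xi\ge C_*$, there are $\m^0,\m^1\in\cM$ with the following properties. The
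field $\frac12(\m^0+\m^1)$ is a midpoint solution for $\m^0$ and lies in
$\cD_1(\m^0)$. The iterates
\[
 \bw^0=\tfrac32\m^1-\tfrac12\m^0,\qquad\bw^{p+1}=G_{\m^1}(\bw^p)
\]
are all defined, lie in $\cD_1(\m^1)$ for $p\ge1$, and do not converge.
\end{theorem}

\begin{proof}
Take $\Theta=\frac23$.

\emph{The first four iterates.} Rotate the field \eqref{eq:datum} and its fixed
point from Theorem~\ref{thm:unstable} through a half-turn about the third axis.
Call the results $\m^0$ and $\bw_*$, and set $\m^1=2\bw_*-\m^0$. By
\eqref{eq:system}, the first profile component of $\bw_*$ is
$-a\zeta-a^2b\upsilon$ with $\zeta,\upsilon\to0$. Hence that of $\m^1$ is
$a(1-2\zeta)+b(\chi-2a^2\upsilon)$. Since $\m^1$ is a unit field whose third
component tends to one, it is admissible.

The first profile component of $\bw^0$ has mean $a(2+o(1))$ and mean-zero part
$b(2\chi+o(1))$. Its third component $\varrho$ tends to one, with
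$\varrho^\circ=O(ab)$ by \eqref{eq:admissible}. Thus
Lemma~\ref{lem:limit}(ii) applies to $\bw^0$. By Lemma~\ref{lem:limit}(i) and
\eqref{eq:recurrence}, the coordinates of $\bw^1,\dots,\bw^4$ tend to
\begin{equation}\label{eq:orbit}
 (\tfrac32,0,1),\qquad\iota(0,\tfrac32),\qquad\iota(-\tfrac12,0),\qquad
 \iota(\tfrac12,-\tfrac12).
\end{equation}

\emph{An attracting circle.} If $|Z|=\frac12$, then $\Psi(Z,-Z)=(-Z,Z)$. Thus
$\mathcal C=\{\iota(Z,-Z):|Z|=\frac12\}$ is a smooth closed curve of fixed
points of $\Phi^2$, and it contains the last point in \eqref{eq:orbit}. Split
perturbations of $(X_p,X_{p-1})$ into components parallel and orthogonal to
$Z$. Then $\Psi'(Z,-Z)$ is block triangular, with diagonal blocks
\[
 \begin{pmatrix}y-\frac16&y+\frac16\\1&0\end{pmatrix},\qquad
 \begin{pmatrix}-\frac12&\frac12\\1&0\end{pmatrix},\qquad
 y=\tfrac43\re Z\in[-\tfrac23,\tfrac23].
\]
At $(-Z,Z)$, the same holds with $-y$ in place of $y$. The product of the
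parallel blocks has determinant $D=\frac1{36}-y^2\in[-\frac5{12},\frac1{36}]$
and trace $D+\frac13$. Since $|D|<1$ and $|D+\frac13|<1+D$, both of its
eigenvalues lie in the open unit disk. The product of the orthogonal blocks has
eigenvalues $1$ and $\frac14$. At each point of $\mathcal C$, therefore,
$(\Phi^2)'$ has the simple eigenvalue one, with eigenvector tangent to
$\mathcal C$, and all other eigenvalues lie in the open unit disk.

By compactness, the powers of $(\Phi^2)'$ converge uniformly on $\mathcal C$
to projections onto the tangent lines. Fix an even $p_0$ such that
$(\Phi^{p_0})'$ is within $\frac14$ of these projections in the Euclidean
operator norm. Consider a point at distance $r$ from $\mathcal C$. Taylor
expansion at its nearest point on $\mathcal C$ shows that its image under
$\Phi^{p_0}$ is within $r/4+O(r^2)$ of $\mathcal C$. Hence, for a small fixed
$r$, the map $\Phi^{p_0}$ sends the closed $r$-neighborhood $\mathcal U$ of
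$\mathcal C$ into the $r/2$-neighborhood. We also take $r$ so small that
$\varrho>0$ on $\mathcal U$ and that $\Phi$ changes $X$ by at least $\frac34$
there.

\emph{Conclusion.} Apply Lemma~\ref{lem:limit}(i) on a compact neighborhood of
the points \eqref{eq:orbit} and of
$\bigcup_{p\le p_0}\Phi^p(\mathcal U)$. For large $\Xi$, the map
$G_{\m^1}^{p_0}$ sends $\mathcal U$ into itself, the intermediate iterates stay
in this compact set, and $\bw^4\in\mathcal U$. Thus all iterates are defined,
and $\bw^p\in\cD_1(\m^1)$ for $p\ge2$. The estimate at the end of the proof of
Lemma~\ref{lem:limit}(i) also covers $\bw^1$, which has bounded coordinates and
third component $1+O(a^2)$. For $p=4,4+p_0,4+2p_0,\dots$, the $X$-coordinates
of $\bw^p$ and $\bw^{p+1}$ differ by at least $\frac12$. The sequence therefore
does not converge.
\end{proof}

\subsection{Dependence on the regularity of the data}
We say that the iteration is \emph{locally convergent on} $\cM$ if, for every
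$\m\in\cM$ whose average $\bar\m$ vanishes nowhere, it converges from every
point of $\cD_1(\m)$.

\begin{corollary}[Order-sharp time-step condition]\label{cor:sharp}
Let $\bg=0$, $4\mid N$, and $h\le\ell\le1$. There are $c_*,C_*>0$, depending
only on $d$ and $\alpha$, such that the iteration is locally convergent on
$\cM$ if $\Xi\le c_*$ and is not if $\Xi\ge C_*$. In particular:
\begin{enumerate}
\item[(i)] For $\omega(t)=\min\{At^\gamma,2\}$ with $0\le\gamma<1$ and
$A\ell^\gamma\le2$, the transition occurs at
\[
 k\widehat C_{\rm exc}\asymp A^{-4/(1+\gamma)}\,h^{2(1-\gamma)/(1+\gamma)}.
\]
\item[(ii)] Some fixed $k>0$ gives local convergence on $\cM$ for all large
$N$ if and only if $\sup_{t>0}\omega(t)/t<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $K=K_0$, and Theorem~\ref{thm:cycle} with the
starting value $\bw^1$. In case (i), $\Xi=A^2\ell^{1+\gamma}h^{\gamma-1}$. For
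(ii), the bound $\omega(t)\le At$ gives $\Xi\le A^2\ell^2$. If no such $A$
exists, then $\omega(h)/h\to\infty$ as $h\to0$, so $\Xi\to\infty$ for every
fixed $\ell$.
\end{proof}

The threshold is thus $k\asymp h^2$ for $\gamma=0$, $k\asymp h$ for
$\gamma=\frac13$, and $k\asymp h^{2/3}$ for $\gamma=\frac12$.

\begin{remark}[Scope of the results]
The constants $c_*$ and $C_*$ are not computed. For a non-Lipschitz modulus,
Theorem~\ref{thm:upper} covers starting values near $\eb$, and we do not prove
convergence from the predictor \eqref{eq:predictor} over the whole range
$\Xi\le c_*$. The modulus is a hypothesis on the current magnetization, and its
propagation in time is not studied. Condition \eqref{eq:lower} is not verified
for the demagnetizing field. The counterexamples depend on $h$ and $k$, and
their exchange energy grows without bound as $\Xi\to\infty$.
\end{remark}

\section{Conclusions}\label{sec5}
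This work identified $\Xi=(\ell/h)\omega(h)\omega(\ell)$ as the quantity that
governs local convergence of the midpoint Picard iteration of \cite{QYG} for
$h\le\ell\le1$. With a small lower-order term, small $\Xi$ gives contraction
near a locally averaged magnetization. For Lipschitz data, it gives a
mesh-uniform theorem for the original algorithm. In the exchange-only case with
$4\mid N$, large $\Xi$ admits two-wave data with an unstable midpoint solution
and a Picard sequence that never converges. An implicit exchange term in each
iterate therefore removes the mesh restriction for Lipschitz classes, and for
no class defined by a weaker modulus.

Three questions remain open: the corresponding threshold under a bound on the
exchange energy, convergence from the original predictor for rough data with
small $\Xi$, and the effect of inexact FFT--HSS solves on the contraction.

\end{document}
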